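# The Price of Changing Action Pools in Learning Peer Influence Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform learns peer influence probabilities by choosing which exposures to trigger, but its users decide which exposures are possible in each round. Faruk, Shahverdikondori, and Zheleva posed this task as a top-$k$ linear contextual bandit with two objectives, regret and network-wide estimation error. They analyzed it when the action pool never changes. We treat arbitrary pools, comparing a policy with the best design that a planner who knows all pools and all costs could buy with the same regret budget.

The optimal competitive ratio depends on how quickly the pools react to observed adoptions. With $d$ features, $T$ rounds, and reaction latency $\Delta$, the ratio in squared error is $\tilde\Theta(d\min\{d,\lceil T/\Delta\rceil\})$, for budgets between $\tilde O(d\sqrt{kT}+dk)$ and $T/(4d^3)$. It thus grows from $d$ for pools that ignore adoptions to $d^2$ for pools that react at once. One algorithm attains this ratio for every latency without knowing it. The matching lower bound holds for all policies and estimators, even when every pool is one user's neighborhood.

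## 1 Introduction

When a user shares a post or a product, some recipients act on it and others do not. The probabilities of these events vary across a network, and a platform can measure them by selecting who sees what. Measurement has a cost, because a slot spent on an informative edge is not spent on the edge most likely to produce an adoption.

Faruk, Shahverdikondori, and Zheleva [1] formalized this tension. In their model, nature presents a pool of edges in each round and the agent intervenes on $k$ of them. For a fixed pool, they obtain regret $\tilde O(T^{2\beta})$ with root mean squared error (RMSE) $\tilde O(T^{-\beta})$. For changing pools, they observe that no uniform RMSE bound exists, since nature may withhold a whole direction of the feature space, and they leave the analysis open. Yet changing pools are the case of practical interest. Users post at different times, and today's adopters are tomorrow's sources.

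A direction that nature withholds is lost to every policy. The useful question is therefore whether an agent can learn nearly as much as its pools and its budget would have allowed. There are three obstacles:

- The agent does not know which opportunities will recur.
- It does not know their prices, since the regret of an exposure depends on the unknown probabilities.
- Pools that respond to adoptions are correlated with the noise in its data.

In this paper, we determine the combined cost of these obstacles up to logarithmic factors. If nature sees rewards only after a delay of $\Delta$ rounds, the squared error must exceed the clairvoyant optimum by a factor of

$$d\cdot\min\{d,\lceil T/\Delta\rceil\}$$

in the worst case, and this factor suffices. Our algorithm, **SubsidyCB**, adds a subsidy for squared uncertainty to an optimistic reward estimate. It reserves a random half of the outcomes for estimation and analyzes them at several time scales.

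**Key idea and highlights.**

- We give a regret–estimation guarantee for arbitrary pools, with no distributional, diversity, or gap assumption (Theorem 5.1). It holds simultaneously for all weightings of the edges.
- We prove a matching lower bound at every latency (Theorem 4.2).
- We show that good design does not guarantee good estimation. Against reactive pools, the information matrix can be made $\tilde O(d)$-competitive, while every estimator loses $\Omega(d^2)$.
- We extend the rates of [1] to all pool sequences that offer each edge often enough, with explicit dependence on $d$ and $k$ (Corollary 5.2).

## 2 Related Work

Trade-offs between reward and estimation have been studied for multi-armed bandits [2, 3], sparse contextual bandits [4], combinatorial bandits [5], and linear bandits on the ball [6]. To our knowledge, this literature, like [1], assumes fixed actions or i.i.d. contexts. Takemura et al. [7] allow changing pools and obtain regret $\tilde O(d\sqrt{kT}+dk)$, with no estimation objective.

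The closest work on online design is by Eghbali, Saunderson, and Fazel [8], who buy adversarially arriving experiments at known prices. For A-optimality, their ratio concerns the *reduction* in variance, which does not bound the remaining error multiplicatively. Our subsidy follows their idea of comparing marginal information with price. Its analysis uses the log-determinant argument familiar from [9, 10].

Adaptive covariates can inflate the squared error of a linear functional by a factor of order $d$ [11, 12]. In those results the estimator does not choose its data. Our lower bound must also defeat an agent that buys fresh samples to check suspicious directions. Jin [13] proves regret lower bounds for adaptive action sets by hiding an action correlated with the learner's error among look-alikes. We use the same hiding idea, implemented through pairs of posterior samples.

Withholding outcomes from decisions to preserve independence goes back to Auer [14]. Our choice among time scales is an instance of Lepski's method [15].

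## 3 Problem Description

We use the model of [1]. A directed network has $M$ edges, whose feature vectors form the multiset $\mathcal A\subset\mathbb R^d$. An intervention on edge $x$ returns an independent Bernoulli reward with mean $x^\top\theta^*\in[0,1]$. We normalize $\|x\|\le2$ and $\|\theta^*\|\le2$, and write $\|u\|_V^2=u^\top Vu$.

In round $t\le T$, nature presents a pool $\mathcal A_t\subseteq\mathcal A$ with $k\le|\mathcal A_t|\le m$. The agent picks $k$ distinct edges from it and observes their rewards. After round $T$ it outputs $\hat\theta$.

**Latency.** Nature has *latency* $\Delta\in\{1,\dots,T\}$ if $\mathcal A_t$ is a function of $\theta^*$, nature's own randomness, the agent's earlier picks, and the rewards from rounds up to $t-\Delta$. We put
$$R=\lceil T/\Delta\rceil .$$
Any pool sequence fixed in advance has $R=1$. A process in which an adopter may post in the next round has $\Delta=1$.

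**Regret.** A *selection* is a sequence $S=(S_t)_{t\le T}$ of $k$-subsets $S_t\subseteq\mathcal A_t$. If $\mathcal E_t^*$ is a best $k$-subset of $\mathcal A_t$, then
$$\mathrm{Regret}(S)=\sum_{t}\Big(\sum_{x\in\mathcal E_t^*}x^\top\theta^*-\sum_{x\in S_t}x^\top\theta^*\Big).$$
We write $\mathrm{Regret}_T$ for the regret of the agent's own selection.

**RMSE.** With $\Sigma=\frac1M\sum_{x\in\mathcal A}xx^\top$, the error over all edges is $\mathrm{RMSE}_T=\|\hat\theta-\theta^*\|_\Sigma$.

**The clairvoyant frontier.** For the realized pools and a budget $B$, define
$$V(S)=4I+\sum_t\sum_{x\in S_t}xx^\top,\qquad \mathrm{OPT}(B)=\min_{S:\ \mathrm{Regret}(S)\le B}\ \operatorname{tr}\big(\Sigma V(S)^{-1}\big).$$

*Why this benchmark?* It is the classical average prediction variance, optimized with full knowledge of the opportunities and their prices. It is large when nature withholds relevant directions, and small when informative edges are cheap or free.

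**Problem 1.** Given $B$, keep $\mathbb E[\mathrm{Regret}_T]\le B$ on every instance while making $\mathrm{RMSE}_T^2/\mathrm{OPT}(B)$ as small as possible.

## 4 Estimation–Regret Trade-Off under Changing Pools

We first confirm that a planner who chooses in advance attains the benchmark up to a constant. All proofs are in Appendix A.

**Lemma 4.1 (Clairvoyant RMSE).** *If $S$ is fixed before its rewards are drawn, ridge regression with penalty $4$ satisfies* $\mathbb E[\mathrm{RMSE}_T^2]\le17\operatorname{tr}(\Sigma V(S)^{-1})$.

An online agent cannot do the same.

**Theorem 4.2 (Price of Changing Pools).** *There is a universal $c>0$ with the following property. Let $d\ge2$, $k\ge1$, $1\le\Delta\le T$, and $d^2\le B\le T/(4d^3)$. There is a network with out-degrees at most $k+1$ on which every policy with $\mathbb E[\mathrm{Regret}_T]\le B$, for all parameters and all natures of latency $\Delta$, satisfies*
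$$\Pr\Big[\mathrm{RMSE}_T^2\ \ge\ c\,d\min\{d,R\}\,\mathrm{OPT}(B)\Big]\ \ge\ \frac1{120}$$
*for some parameter and some nature of latency $\Delta$. Every pool is the set of outgoing edges of one node. The policy may know the network and $\Delta$.*

The construction works as follows. Nature repeatedly draws two parameters from the agent's posterior and offers a costly edge along their difference. These offers are decoys, and the agent cannot afford to examine them all.

On one occasion, the true parameter is one of the two draws. This offer has the same distribution as a decoy. Nature then supplies free observations in all perpendicular directions. The agent is left with two well-separated parameters that its data cannot distinguish, while the planner has spent its whole budget on the one offer that separates them.

**Remark 4.3 (Scope).** The theorem also covers arbitrary edge-by-edge predictions, because projecting them onto the linear model cannot increase RMSE. The network has $\log M=O(\min\{d,R\}\log T+\log k)$, although only $O(d^3)$ distinct pools occur in any run.

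## 5 Subsidized Contextual Bandit Framework

SubsidyCB uses the constants
$$L=\ln(6dm^2T^2),\qquad \Lambda=1+\lfloor\log_2d\rfloor,\qquad \lambda=\frac{B}{48\Lambda dL}.$$
After each pick, a fair coin labels it a *decision sample* or a *holdout sample*. Holdout rewards are never used to choose edges. Every ridge regression has penalty $4$, and its design matrix includes the term $4I$.

### 5.1 Subsidized Exploration

Let $V_{t-1}$ and $\tilde\theta_{t-1}$ be the design matrix and ridge estimate from the decision samples of earlier rounds. The optimistic reward is
$$U_t(x)=\min\Big\{1,\ x^\top\tilde\theta_{t-1}+5\sqrt{dL}\,\|x\|_{V_{t-1}^{-1}}\Big\}.$$

For each scale $\ell=0,\dots,\Lambda-1$, split the rounds into consecutive *windows* of length $\lceil T/2^\ell\rceil$, the last possibly shorter. Let $W_\ell$ be the design matrix of the holdout samples picked so far in the current scale-$\ell$ window. The subsidy is
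$$b(x)=\lambda\sum_{\ell=0}^{\Lambda-1}2^{-\ell}\,\|x\|^2_{W_\ell^{-1}}.$$

The agent maximizes $U_t+b$. Unlike the uncertainty threshold of [1], this rule weighs information against its current price, so cheap edges are measured more precisely than expensive ones.

### 5.2 Multi-window Estimation

For a window $I$, let $W_I$ and $\hat\theta_I$ be the final design matrix and ridge estimate from its holdout samples. The only scale-$0$ window is $[T]$. Define
$$\mathcal K=\Big\{\theta:\ \|\theta\|\le2,\ \ \|\theta-\hat\theta_{[T]}\|_{W_{[T]}}\le5\sqrt{dL}\Big\},$$
$$\mathcal C_\ell=\Big\{\theta:\ |x^\top(\theta-\hat\theta_I)|\le5\sqrt L\,\|x\|_{W_I^{-1}}\ \text{ for all scale-}\ell\text{ windows }I\text{ and all }x\text{ offered in }I\Big\}.$$

The set $\mathcal K$ is a valid confidence set at any latency. The intervals in $\mathcal C_\ell$ avoid its factor $\sqrt d$, and they are valid when the windows are too short for nature to react.

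### 5.3 Illustration of the SubsidyCB Algorithm

**Algorithm 1: SubsidyCB** (input $T,k,m,B$)

1. In each round $t$, receive $\mathcal A_t$. Reset $W_\ell$ to $4I$ at every scale where a new window begins.
2. Repeat $k$ times: pick the unpicked $x\in\mathcal A_t$ maximizing $U_t(x)+b(x)$, then flip its coin. If it is a holdout sample, add $xx^\top$ to every $W_\ell$.
3. Observe the $k$ rewards. Compute $V_t$ and $\tilde\theta_t$ from the decision samples.
4. After round $T$, intersect $\mathcal K$ successively with $\mathcal C_{\Lambda-1},\dots,\mathcal C_0$, stopping just before the intersection would become empty. Return any point of the result, or $0$ if $\mathcal K$ is empty.

Each pick takes $O(\Lambda md^2)$ operations. Step 4 consists of at most $\Lambda+1$ convex feasibility problems. The algorithm uses neither $\Delta$ nor $\Sigma$.

**Theorem 5.1 (Achievability).** *Let $B\ge200\,dL(\sqrt{kT}+k)$. On every instance, SubsidyCB has $\mathbb E[\mathrm{Regret}_T]\le B$. If nature has latency $\Delta$, then with probability at least $1-1/(kT)$, every selection $S$ satisfies*
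$$\|\hat\theta-\theta^*\|_{V(S)}^2\ \le\ C\,d\min\{d,R\}\,L^3\Big(1+\frac{\mathrm{Regret}(S)}{B}\Big),\tag{1}$$
*where $C$ is universal. On the same event, simultaneously for all $\Sigma\succeq0$,*
$$\mathrm{RMSE}_T^2\ \le\ 2C\,d\min\{d,R\}\,L^3\cdot\mathrm{OPT}(B).$$

**Proof Sketch.** The agent collects at most $B/4$ in subsidies and loses at most $B/4$ to optimism. A selection with small regret therefore cannot contain much remaining uncertainty, or the agent would have preferred its edges. At scale $\ell$, that uncertainty totals $\tilde O(2^\ell d)$. If $2^\ell\ge T/\Delta$, uncertainty converts into squared error at logarithmic cost. At scale $0$ it always converts at cost $\tilde O(d)$. Step 4 obtains the better of the two bounds. ∎

Theorems 4.2 and 5.1 match up to $O(L^3)$ whenever both apply. For fixed $d,k,m$ and large $T$, this includes every budget $B=T^{2\beta}$ with $1/4<\beta<1/2$. Inequality (1) also yields absolute rates.

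**Corollary 5.2 (Pools That Cover the Network).** *On the event of Theorem 5.1, if every edge appears in at least $h\ge1$ pools, then*
$$\mathrm{RMSE}_T^2\ \le\ 2C\,d\min\{d,R\}\,L^3\,\max\Big\{\frac1B,\ \frac{m}{khM}\Big\}.$$

For the fixed pool of [1], we have $R=1$, $m=M$, and $h=T$. The RMSE is then $\tilde O(\sqrt{d/B})$ for $B\le kT$, with only logarithmic dependence on the number of edges.

**Remark 5.3 (Design versus estimation).** Inequality (9) below gives $W_{[T]}\succeq V(S)/O(dL^2)$ for all $S$ with regret at most $B$, even when $\Delta=1$. The second factor of $d$ in Theorem 4.2 is therefore invisible in the information matrix.

The proof of Theorem 5.1 uses latency only for holdout rewards. A platform that can keep those rewards from affecting later pools obtains ratio $\tilde O(d)$, however quickly the other rewards act.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, how closely an online agent can approach the clairvoyant regret–estimation frontier when nature chooses the pools. Not knowing future pools costs a factor $d$ in squared error. Feedback from adoptions to pools costs a further factor $\min\{d,\lceil T/\Delta\rceil\}$.

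We have not determined the logarithmic factors, or the ratio for budgets outside the stated range. Our $d^2$ lower bound also uses an exponentially large set of potential edges. For a network of polynomial size known in advance, the ratio against fully reactive pools remains open. Nonlinear influence models are a further direction.

## Appendix A. Omitted Proofs

We use three published results.

- **(F1)** [9, Theorem 2]. Suppose the covariates are predictable and the noise is conditionally $\frac12$-sub-Gaussian. With probability at least $1-\delta$, the ridge estimate $\bar\theta$ with penalty $4$ and design matrix $V$ satisfies, at all times,
$$\|\bar\theta-\theta^*\|_V\le\tfrac12\sqrt{\ln\det(V/4)+2\ln(1/\delta)}+2\|\theta^*\|.$$
- **(F2)** Brascamp–Lieb [16]. A density $e^{-\psi}$ on an open convex set with $\nabla^2\psi\succeq\gamma I$ has covariance at most $I/\gamma$.
- **(F3)** Van Trees [17]. In a regular one-parameter model, take a smooth prior that vanishes at the ends of its interval and has Fisher information $I_0$. Every estimator has Bayes squared error at least $1/(I_0+\mathbb E I)$, where $I$ is the Fisher information of the data.

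### A.1 Proof of Lemma 4.1

Write $V=V(S)$. The estimator has covariance at most $\frac14V^{-1}$ and bias $-4V^{-1}\theta^*$. Since $V\succeq4I$, the squared $\Sigma$-norm of the bias is at most $64\operatorname{tr}(\Sigma V^{-2})\le16\operatorname{tr}(\Sigma V^{-1})$. Adding the variance proves the claim. ∎

### A.2 Proof of Theorem 4.2

Set
$$\rho=\min\{d-1,\lceil R/4\rceil\},\quad J=\Big\lfloor\frac{d-1}{\rho}\Big\rfloor,\quad D=J\rho,\quad n=\lfloor B\rfloor,\quad \eta=10^{-3},\quad \sigma^2=10^{-11}\frac DB.$$
Then $D\ge d/4$ and $\rho\ge\min\{d,R\}/4$, so it suffices to prove a ratio of order $D\rho$.

**Step 1: The network.** We use one coordinate vector $e_0$ and $J$ blocks of $\rho$ further coordinates. Any remaining coordinates are zero. The parameter is $\theta^*=e_0+\vartheta$, where $\vartheta=(\vartheta_1,\dots,\vartheta_J)\in[-\sigma,\sigma]^D$. Since $B\ge d^2$, we have $\|\vartheta\|\le1/4$.

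Choose a finite family of orthonormal bases of $\mathbb R^\rho$ whose first vectors form an $(\eta/T)$-net of the unit sphere. Assign to each line through the origin, measurably, a basis whose first vector is within $\eta/T$ of a unit vector on that line. For $a\ne b$, let $z(a,b)=z(b,a)$ be the first vector of the basis assigned to the line of $a-b$. Every other vector $w$ of this basis satisfies
$$|w^\top(a-b)|\le(\eta/T)\|a-b\|.\tag{2}$$

There are two kinds of edges. An *anchor* has feature $e_0$ and mean reward $1$. A *test edge* has feature $e_0/2+w$, where $w$ is plus or minus a basis vector placed in one block. Its mean reward lies in $[1/4,3/4]$.

For every block, basis, basis vector, and sign, create two source nodes:

- a *priced* node with that test edge and $k$ anchors;
- a *forced* node with that test edge and $k-1$ anchors.

Add one *idle* node with $k$ anchors. All edges end at separate recipients. The fraction $\phi$ of test edges is at least $1/(2k)$. By the symmetry of signs and bases,
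$$\Sigma=\alpha e_0e_0^\top+(\phi/D)I_D\qquad\text{with }\alpha\le1.\tag{3}$$
Picking the test edge of a priced node is a *purchase*. Its regret lies in $[1/4,3/4]$.

**Step 2: The null nature.** Draw the coordinates of $\vartheta$ independently with density $\sigma^{-1}\cos^2(\pi u/(2\sigma))$ on $(-\sigma,\sigma)$. This density has Fisher information $\pi^2/\sigma^2$. Its negative logarithm has second derivative at least $\pi^2/(2\sigma^2)$.

The null nature runs $\rho$ *sessions*, with $\Delta$ idle rounds between consecutive sessions. At the start of a session, let $\mu_j$ be the prior on block $j$ multiplied by the likelihood of all earlier block-$j$ rewards, and normalized.

For each $j$, nature draws $\rho^2$ pairs $(a_\kappa,b_\kappa)$, with all entries independent and distributed as $\mu_j$. For each pair, it offers the priced node with direction $z(a_\kappa,b_\kappa)$ for $n$ rounds. All other rounds are idle.

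The sessions occupy $D\rho^2n\le T/4$ rounds, and the gaps occupy $(\rho-1)\Delta\le T/2$. The gaps ensure latency $\Delta$.

This nature never consults $\vartheta$, so $\bigotimes_j\mu_j$ is the posterior given the history, including the policy's randomness. Bernoulli likelihoods are log-concave in $\vartheta$. Thus (F2) gives
$$\operatorname{Cov}(\mu_j)\preceq(\sigma^2/4)I.\tag{4}$$

**Step 3: A neglected block and session.** Under the null nature, the policy makes at most $4B$ purchases in expectation. Fix a block $j$ receiving at most $4B/J$ of them in expectation. Fix a session $i$ in which the number $N$ of block-$j$ purchases satisfies $\mathbb EN\le4B/D$.

Let $H$ be the history before session $i$. Let $\mu=\mu_j$ be the posterior at that time and $\bar a$ its mean.

For a coordinate $l$ of block $j$, the score of $H$ is a sum of martingale differences. Its Fisher information is therefore at most $\frac{16}3\mathbb E\sum z_l^2$, where the sum is over the directions $z$ of block-$j$ purchases. Apply (F3) to each coordinate conditionally on the others, and then use Jensen's inequality:
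$$\mathbb E\|\vartheta_j-\bar a\|^2\ \ge\ \frac{\rho}{\pi^2/\sigma^2+\frac{16}3\cdot\frac{4B}{J\rho}}\ \ge\ \frac{\rho\sigma^2}{10}.$$
Two independent draws $a,b$ from $\mu$ thus satisfy $\mathbb E\|a-b\|^2\ge\rho\sigma^2/5$, averaging also over $H$. Since $\|a-b\|^2\le4\rho\sigma^2$,
$$\Pr\big[\|a-b\|^2\ge\rho\sigma^2/10\big]\ge1/40.\tag{5}$$

**Step 4: The planted nature.** This nature acts like the null nature until session $i$. There it draws $\kappa$ uniformly from $\{1,\dots,\rho^2\}$ and sets $a_\kappa=\vartheta_j$ in block $j$. All other draws are unchanged. Write $z=z(a_\kappa,b_\kappa)$.

Immediately after session $i$ comes a *final phase*. Complete $z$ to an orthonormal basis of $\mathbb R^D$, using its assigned basis in block $j$ and a fixed basis from the family in each other block. Offer the forced node of each of the other $D-1$ vectors for $Dn$ rounds. All later rounds are idle.

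The final phase lasts at most $T/4$ rounds. Hence the schedule fits, and at least $T/2$ rounds are idle.

Consider the selection $S$ whose only purchases are the $n$ planted offers. Its regret is at most $B$. It contains at least $kT/2$ anchors and at most $T/2$ test edges. Using $(u_0/2+w^\top u)^2\ge(w^\top u)^2/2-u_0^2/4$, we obtain
$$V(S)\succeq4I+\frac{kT}4e_0e_0^\top+\frac n2zz^\top+\frac{Dn}2(I_D-zz^\top).$$
By (3), on every run against the planted nature,
$$\mathrm{OPT}(B)\le\frac4{kT}+\frac{4\phi}{Dn}\le\frac{16\phi}{DB}.\tag{6}$$

**Step 5: The planted offer goes unnoticed.** Draw $H$ from its null law. Given $H$, draw the following independently:

- the parameters of the blocks other than $j$, from their posteriors;
- all pairs for session $i$;
- a uniform index $\kappa$;
- an additional $a'\sim\mu$.

Define three experiments that differ in the vector generating the block-$j$ rewards during session $i$. The *null* experiment uses $a'$, the *planted* experiment uses $a_\kappa$, and the *neutral* experiment uses $\bar a$. The first two have the laws of Steps 2 and 4 under the prior. The neutral experiment continues with the final phase of Step 4, using $(a_\kappa+b_\kappa)/2$ in block $j$.

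Put $q=\lceil4B/(\eta D)\rceil$, so that $q\sigma^2\le8\cdot10^{-8}$. Cut the session just before the reward of its $(q+1)$-st block-$j$ purchase, if there is one. We compare the joint laws of the variables above and this stopped transcript. The divergence between Bernoulli laws with means $p,p'\in[1/4,3/4]$ is at most $\frac{16}3(p-p')^2$.

In the neutral experiment, $a'$ is independent of the transcript given $H$. The chain rule and (4) give
$$\mathrm{KL}(\text{neutral}\,\|\,\text{null})\le\tfrac43q\sigma^2.$$

In the neutral experiment, $\kappa$ is also independent of the pairs and the session transcript. Averaging the chain rule over $\kappa$ gives
$$\mathrm{KL}(\text{neutral}\,\|\,\text{planted})\le\tfrac{16}3\,q\,\mathbb E\|\hat C\|_{\mathrm{op}},\qquad \hat C=\frac1{\rho^2}\sum_{\kappa'=1}^{\rho^2}(a_{\kappa'}-\bar a)(a_{\kappa'}-\bar a)^\top.$$
Given $H$, the matrix $\hat C$ is an average of independent terms with mean $\operatorname{Cov}(\mu)$. Therefore
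$$\mathbb E\|\hat C-\operatorname{Cov}(\mu)\|_F^2\le\rho^{-2}\,\mathbb E\|a-\bar a\|^4\le\rho^{-2}\cdot4\rho\sigma^2\cdot\rho\sigma^2/4=\sigma^4.$$
With (4), this gives $\mathbb E\|\hat C\|_{\mathrm{op}}\le2\sigma^2$. Both divergences are thus at most $2\eta^2$. By Pinsker's inequality, both total variation distances are at most $\eta$.

Markov's inequality gives $\Pr[N>q]\le\eta$ in the null experiment. So the cut occurs with probability at most $2\eta$ in the neutral experiment. The complete neutral and planted sessions can therefore be coupled to agree except with probability $3\eta$.

By (2), each reward probability in the final phase differs between these two experiments by at most $\eta/T$. The two complete experiments, including the output $\hat\theta$, are hence within total variation $4\eta$.

**Step 6: The error.** The neutral law is invariant under exchanging $a_\kappa$ and $b_\kappa$. At least one of these points is at distance $\|a_\kappa-b_\kappa\|/2$ or more from $\hat\vartheta_j$, the $j$-th block of $\hat\theta$. By (5), the event
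$$\|\hat\vartheta_j-a_\kappa\|^2\ge\rho\sigma^2/40$$
has neutral probability at least $1/80$. Its planted probability is at least $1/80-4\eta>1/120$.

In the planted experiment $a_\kappa=\vartheta_j$. On this event, (3) and (6) give
$$\mathrm{RMSE}_T^2\ge\frac\phi D\cdot\frac{\rho\sigma^2}{40}\ge\frac{10^{-11}}{640}\,D\rho\cdot\mathrm{OPT}(B).$$
The probability bound holds on average over the prior, so it holds for some fixed $\vartheta$. ∎

### A.3 Proof of Theorem 5.1

**Step 1: Sums of squared uncertainties.** Suppose a design matrix starts at $4I$ and receives at most $kT$ updates $xx^\top$. Let $y=\|x\|^2_{W^{-1}}\le1$ be computed just before each update. Then
$$\sum y\le2\sum\ln(1+y)=2\ln\det(W_{\mathrm{final}}/4)\le2d\ln(1+kT/d)\le2dL.$$

In the algorithm, a pick updates a given matrix only if a fair coin $\zeta\in\{0,1\}$ equals $1$. The value $y$ is determined before that coin is flipped, and $\mathbb Ee^{-\zeta y}\le e^{-y/4}$. Thus $\exp(\sum y/4-\sum\zeta y)$ is a supermartingale. Except with probability $e^{-L}$,
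$$\sum y\le4\Big(\sum\zeta y+L\Big).$$

Scale $\ell$ has at most $2^\ell$ windows. Let $V$ denote the running design matrix of the decision samples, including earlier picks of the current round. Outside $\Lambda+1$ events of probability $e^{-L}$ each,
$$\sum_{\text{picks}}\|x\|^2_{W_\ell^{-1}}\le12\cdot2^\ell dL\quad\text{for all }\ell,\qquad \sum_{\text{picks}}\|x\|^2_{V^{-1}}\le12dL.\tag{7}$$

**Step 2: Confidence sets.** Apply (F1) with $\delta=e^{-L}$ to the decision samples and to the holdout samples. Its radius is at most $\frac12\sqrt{3dL}+4\le5\sqrt{dL}$. Outside two further events, $\theta^*\in\mathcal K$, and for all $t$ and $x$,
$$0\le U_t(x)-x^\top\theta^*\le\min\Big\{1,\ 10\sqrt{dL}\,\|x\|_{V_{t-1}^{-1}}\Big\}.\tag{8}$$

Call scale $\ell$ *valid* if $2^\ell\ge T/\Delta$. Each window $I$ of a valid scale has length at most $\Delta$.

Generate rewards by attaching two independent uniform variables to each slot $(t,i)$, one for decision use and one for holdout use. The agent's picks never use holdout rewards, and nature cannot see rewards from $I$ during $I$. The pools, picks, and coins in $I$ are therefore independent of the holdout uniforms in $I$. Conditional on them, the holdout rewards in $I$ are independent Bernoulli variables.

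For an edge $x$ offered in $I$, writing $\xi_s$ for the centered holdout rewards,
$$x^\top(\hat\theta_I-\theta^*)=\sum_s(x^\top W_I^{-1}x_s)\,\xi_s-4x^\top W_I^{-1}\theta^*.$$
The squared coefficients sum to at most $\|x\|^2_{W_I^{-1}}$. The last term has magnitude at most $4\|x\|_{W_I^{-1}}$. By Hoeffding's inequality, the constraint for $(I,x)$ fails at $\theta^*$ with probability at most $2e^{-L}$.

There are at most $mT$ constraints per scale. The total failure probability in Steps 1 and 2 is at most
$$(\Lambda+3+2\Lambda mT)e^{-L}\le\frac1{mT}\le\frac1{kT}.$$
Assume from now on that no failure occurs. In particular, $\theta^*\in\mathcal C_\ell$ for every valid $\ell$.

**Step 3: Subsidy and optimism.** By (7), the subsidies of the picked edges total at most $12\lambda\Lambda dL=B/4$.

There are at most $2dL$ rounds in which $\det V_t>2\det V_{t-1}$. Each contributes at most $k$ to the sum of (8) over the picks. In every other round, $V\preceq V_t\preceq2V_{t-1}$. Cauchy–Schwarz and (7) give
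$$\sum_{\text{picks}}\big(U_t(x)-x^\top\theta^*\big)\le2kdL+10\sqrt{dL}\,\sqrt{2kT\cdot12dL}\le B/4.$$

**Step 4: Comparison with any selection.** Fix $S$. In each round, match $S_t$ bijectively to the agent's picks, matching common edges to themselves. An edge of $S_t$ was available when its partner was picked, so its index $U_t+b$ at that moment was no larger than its partner's.

Within a window, $W_\ell$ only increases. Define
$$Q_\ell(S)=\sum_{I\text{ at scale }\ell}\ \sum_{t\in I}\ \sum_{x\in S_t}\|x\|^2_{W_I^{-1}}.$$
Summing the index comparisons, and using (8) and Step 3, gives
$$\mathrm{Regret}_T+\lambda\sum_\ell2^{-\ell}Q_\ell(S)\ \le\ \mathrm{Regret}(S)+B/2.$$

Taking $S_t=\mathcal E_t^*$ gives $\mathrm{Regret}_T\le B/2$. The failure event adds at most $1$ in expectation, so $\mathbb E[\mathrm{Regret}_T]\le B$.

Since $\mathrm{Regret}_T\ge0$, we also have, for every $S$ and $\ell$,
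$$Q_\ell(S)\le48\cdot2^\ell\Lambda dL\,\Big(1+\frac{\mathrm{Regret}(S)}B\Big).\tag{9}$$

**Step 5: Estimation.** Put $u=\hat\theta-\theta^*$. Both vectors lie in $\mathcal K$, so $\|u\|\le4$.

Suppose some scale is valid, and let $\ell$ be the smallest one. Then $2^\ell\le2\min\{d,R\}$, and all larger scales are valid too. The successive intersections in Algorithm 1 contain $\theta^*$ down to scale $\ell$, so $\hat\theta\in\mathcal C_\ell$. Hence
$$\|u\|^2_{V(S)}\le64+100L\,Q_\ell(S).$$

If no scale is valid, then $R>d/2$. Since $\|u\|_{W_{[T]}}\le10\sqrt{dL}$, Cauchy–Schwarz gives
$$\|u\|^2_{V(S)}\le64+100dL\,Q_0(S).$$

In both cases, (9) and $\Lambda\le2L$ yield (1). Finally,
$$\|u\|_\Sigma^2\le\operatorname{tr}\big(\Sigma V(S)^{-1}\big)\,\|u\|^2_{V(S)}.$$
Choosing $S$ to attain $\mathrm{OPT}(B)$ completes the proof. ∎

### A.4 Proof of Corollary 5.2

Mark exactly $h$ appearances of each edge, and put $w=\min\{k/m,\ B/(hM)\}$. In any pool, the vector equal to $w$ on marked edges and $0$ elsewhere has entries in $[0,1]$ and sum at most $k$. It is therefore the mean indicator vector of a random set $F_t$ with $|F_t|\le k$.

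Complete $F_t$ to a $k$-set $S_t$ with the best remaining edges. Round $t$ then has regret at most $|F_t|$. Over this auxiliary randomness,
$$\mathbb E\,\mathrm{Regret}(S)\le whM\le B,\qquad \mathbb E\,V(S)\succeq whM\,\Sigma.$$
Inequality (1) holds for all selections at once, so we may average it. This gives $whM\cdot\mathrm{RMSE}_T^2\le2C\,d\min\{d,R\}L^3$, which is the claim. ∎
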